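\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathbb T}}
\newcommand\E{{\mathbb E}}
\newcommand\eps{\varepsilon}
\newcommand{\Var}{\mbox{\rm Var}}

\title{A short proof of the isotropy characterization of deformed Gaussian
fields through excursion sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Let $X$ be a stationary and isotropic Gaussian field on $\R^2$, of class
$\mathcal{C}^2$ and non-degenerate, and let $\theta$ be a
$\mathcal{C}^2$-diffeomorphism of $\R^2$ fixing the origin. Fournier proved that
the mean Euler characteristic of the excursion sets of $X\circ\theta$ over
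rectangles is invariant under rotations if and only if $\theta$ is a spiral
deformation. Her proof leads to a nonlinear system of partial differential
equations, solved in a separate paper by Briant and Fournier. We give a short
proof with no differential equation. The invariance makes the conjugate of each
rotation by $\theta$ a Euclidean isometry, and the spiral form of $\theta$ is
then read from a character of the circle. Only the level zero is needed.
\vspace{1cm}

Composing a stationary and isotropic random field $X:\R^2\to\R$ with a
deterministic homeomorphism $\theta$ of the plane produces a deformed field
$X_\theta=X\circ\theta$, which has usually lost both invariances. Space
deformations were brought into spatial statistics by Sampson and Guttorp
\cite{SG92}. Their identifiability from the variogram is studied in \cite{PM99},
and their estimation from a densely observed realization in \cite{AS08}.

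In \cite{F17}, Fournier asks whether the isotropy of $X_\theta$ can be detected
on its excursion sets. She calls $\theta$ a $\chi$-isotropic deformation when the
mean Euler characteristic of an excursion set of $X_\theta$ over a rectangle is
never changed by rotating the rectangle about the origin. For $X$ Gaussian,
regular and non-degenerate, and $\theta$ a $\mathcal{C}^2$-diffeomorphism fixing
$0$, her Theorem 4.4 states that this happens exactly for the spiral deformations
$re^{i\varphi}\mapsto f(r)e^{i(g(r)\pm\varphi)}$.

The only earlier proof that we know of has two parts. In \cite{F17}, the Gaussian
kinematic formula turns $\chi$-isotropy into conditions on the determinant and on
the column norms of the Jacobian matrix of $\theta$. In polar coordinates, these
become three nonlinear partial differential equations. Briant and Fournier
\cite{BF17} then solve this system: they transform it into a constrained
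first-order system, follow the extrema of $\|\theta\|$ over circles of varying
radius to show that $\|\theta\|$ is radial, and integrate the angular part.

Our approach is to compare $\theta$ with $\theta\circ\rho$, for a rotation $\rho$.
Thin rectangles show that these two maps stretch every tangent vector by the same
factor. Since segments are shortest paths, $\theta\circ\rho\circ\theta^{-1}$ is
then an isometry. These isometries form a continuous copy of the circle group in
$O(2)$, so that $\theta(e^{i\alpha}z)=e^{\pm i\alpha}\theta(z)$, which is the
spiral form. The differential system is never written, and areas play no role.

The tools are classical. That a deformation is determined by its metric tensor up
to an isometry is the rigidity theorem of elasticity (see \cite[Section 1.8]{C88}
or \cite{CL02}); for diffeomorphisms of the whole plane, its proof is a single
inequality, which we include. Thin rectangles already appear in \cite{F17}. So
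does the invariance of distances (\ref{dist}) below, which is derived there from
the isotropy in law of $X_\theta$ for a particular covariance. Our contribution is
to derive it directly from $\chi$-isotropy.

The proof consists of three short steps, and uses no result of \cite{F17} or
\cite{BF17}. Lemma \ref{lemspiral} characterizes spiral deformations by the
invariance of distances. Proposition \ref{propzero} gives the mean Euler
characteristic at level zero; the formula is known, and we obtain it from Rice's
formula rather than from the Gaussian kinematic formula. Lemma \ref{lemrigid}
recovers distances from this mean. Together they give Theorem \ref{main}, which
contains Theorem 4.4 and Corollary 4.7 of \cite{F17}.

\section{Notations and assumptions}
\label{secnot}

We identify $\R^2$ with $\mathbb{C}$ and denote the Euclidean norm by
$\|\cdot\|$. For $\alpha\in\T=\R/2\pi\Z$, the rotation $\rho_\alpha\in SO(2)$ is
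$z\mapsto e^{i\alpha}z$. The length of a curve $\Gamma$ is $|\Gamma|_1$. A
rectangle is a set
\[
T(x,v,a,b)=\{x+sv+t\,iv\;:\;0\le s\le a,\ 0\le t\le b\},
\]
with $x\in\R^2$, $\|v\|=1$ and $a,b>0$.

Following \cite{F17}, $\mathcal{D}^0(\R^2)$ is the group of homeomorphisms of
$\R^2$ that fix $0$, and $\mathcal{D}^2(\R^2)$ is its subgroup of
$\mathcal{C}^2$-diffeomorphisms. Their elements are called deformations; they may
reverse orientation. The Jacobian matrix of $\theta$ at $x$ is $J_\theta(x)$.

Stationarity and isotropy of a field mean that its law is invariant under
translations and under $SO(2)$, respectively. In Sections \ref{seceuler} and
\ref{secchi}, the field $X$, with covariance function $C$, satisfies Assumption
\textbf{(H)} of \cite{F17}:
\[
\left\{
\begin{aligned}
&X\text{ is a centered, stationary and isotropic Gaussian field,}\\
&\text{its realizations are almost surely }\mathcal{C}^2,\\
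&\text{the vector }(X'_1,X'_2,X''_{1,1},X''_{1,2},X''_{2,2})(0)
  \text{ is non-degenerate,}\\
&C(0)=1\text{ and }C''(0)=-I_2.
\end{aligned}
\right.
\]
For a level $u\in\R$ and a rectangle $T$, the excursion set of $X_\theta$ is
\[
A_u(X_\theta,T)=\{x\in T\;:\;X(\theta(x))\ge u\},
\]
and $\chi$ denotes the Euler characteristic. Under \textbf{(H)} and for
$\theta\in\mathcal{D}^2(\R^2)$, the variable $\chi(A_u(X_\theta,T))$ is
integrable, as the definition of $\chi$-isotropy presupposes. This is standard:
each component and each hole contains a vertex of $T$ or a critical point of
$X_\theta$ restricted to a side or to the interior of $T$, and the mean number of
such points is finite (see \cite[Chapters 3 and 6]{AW09}).

\section{When is $\theta$ a spiral deformation?}
\label{secspiral}

This section requires neither \textbf{(H)} nor the differentiability of $\theta$.

\begin{defn}[\cite{F17}]
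We call $\theta\in\mathcal{D}^0(\R^2)$ a spiral deformation when
\begin{equation}
\label{spiral}
\forall r>0,\ \forall\varphi\in\T,\qquad
\theta(re^{i\varphi})=f(r)\,e^{i(g(r)+\eps\varphi)}
\end{equation}
for some increasing bijection $f$ of $(0,+\infty)$, some
$g:(0,+\infty)\to\T$ and some $\eps\in\{\pm1\}$.
\end{defn}

Such a deformation clearly satisfies
\begin{equation}
\label{commute}
\forall\alpha\in\T,\qquad \theta\circ\rho_\alpha=\rho_{\eps\alpha}\circ\theta.
\end{equation}

\begin{lem}
\label{lemspiral}
A deformation $\theta\in\mathcal{D}^0(\R^2)$ is spiral if and only if
\begin{equation}
\label{dist}
\forall\rho\in SO(2),\ \forall x,y\in\R^2,\qquad
\|\theta(\rho(x))-\theta(\rho(y))\|=\|\theta(x)-\theta(y)\|.
\end{equation}
\end{lem}
{\bf Proof.}
Identity (\ref{commute}) implies (\ref{dist}). Conversely, (\ref{dist}) says that
$R_\alpha=\theta\circ\rho_\alpha\circ\theta^{-1}$ preserves distances. As it
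fixes $0$, it belongs to $O(2)$. Moreover $R_{\alpha+\beta}=R_\alpha R_\beta$, so
each $R_\alpha$ is a square in $O(2)$, hence a rotation. It is thus the
multiplication by a complex number $c(\alpha)$ of modulus one, and
\[
\theta(e^{i\alpha}z)=c(\alpha)\,\theta(z),\qquad
c(\alpha+\beta)=c(\alpha)\,c(\beta).
\]
The formula $c(\alpha)=\theta(e^{i\alpha})/\theta(1)$ shows that $c$ is
continuous and injective on $\T$. The continuous characters of $\T$ are the maps
$\alpha\mapsto e^{in\alpha}$, $n\in\Z$, and only $n=\pm1$ gives an injective one.
Therefore $c(\alpha)=e^{i\eps\alpha}$ with $\eps\in\{\pm1\}$, and writing
$\theta(r)=f(r)e^{ig(r)}$ with $f(r)>0$, we get (\ref{spiral}).

Finally, the bijection $\theta$ maps the circle of center $0$ and radius $r$ onto
the one of radius $f(r)$, so $f$ is a bijection of $(0,+\infty)$. It is
continuous and tends to $0$ at $0$, hence it is increasing.
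\hfill$\Box$

\medskip
In passing, we recover Theorem 2.5 of \cite{F17}.

\begin{cor}
\label{corlaw}
A deformation $\theta\in\mathcal{D}^0(\R^2)$ is spiral if and only if $X_\theta$
is isotropic for every stationary and isotropic field $X$.
\end{cor}
{\bf Proof.}
If $\theta$ is spiral, (\ref{commute}) gives
$X_\theta\circ\rho_\alpha=(X\circ\rho_{\eps\alpha})\circ\theta$, which has the law
of $X_\theta$. For the converse, take as in \cite{F17} the centered Gaussian field
with covariance $\exp(-\|x\|^2)$. The covariance of $X_\theta$ is
$\exp(-\|\theta(x)-\theta(y)\|^2)$, and its invariance under rotations is
(\ref{dist}).
\hfill$\Box$

\section{Euler expectation at level zero}
\label{seceuler}

\begin{prop}
\label{propzero}
If $X$ satisfies \textbf{(H)}, then for any $\theta\in\mathcal{D}^2(\R^2)$ and
any rectangle $T$,
\begin{equation}
\label{zero}
\E[\chi(A_0(X_\theta,T))]=\frac12+\frac{|\theta(\partial T)|_1}{4\pi}.
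\end{equation}
\end{prop}

This is the case $u=0$ of the Gaussian kinematic formula
\cite[Theorem 12.4.2]{AT07}, from which \cite{F17} starts; a reader who grants it
may go to Section \ref{secchi}. At this level, however, the symmetry
$X\mapsto-X$ reduces the computation to counting zeros on $\partial T$, as is done
for open nodal lines in \cite{TW08}. We need two textbook facts.
\begin{itemize}
\item \emph{Bulinskaya's lemma} \cite[Proposition 6.11]{AW09}. Let
$W:\R^m\to\R^{m+1}$ be an almost surely $\mathcal{C}^1$ random field such that
$W(t)$ has a density, bounded uniformly for $t$ in any compact set. Then almost
surely $W$ does not vanish.
\item \emph{Rice's formula} \cite[Theorem 3.2]{AW09}. If $Y$ is a centered
Gaussian process with $\mathcal{C}^1$ paths and constant variance $1$, its mean
number of zeros in $[a,b]$ is $\pi^{-1}\int_a^b\sqrt{\Var(Y'(t))}\,dt$.
\end{itemize}

\noindent{\bf Proof of Proposition \ref{propzero}.}
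For each $x$, the vector $(X(x),X'(x))$ is standard Gaussian in $\R^3$. Let
$t\mapsto x+tv$ parametrize the line carrying a side of $T$, and set
$Y(t)=X_\theta(x+tv)$. Then $Y(t)$ and $Y'(t)$ are independent centered Gaussian
variables, with variances $1$ and $\|J_\theta(x+tv)v\|^2>0$. By Rice's formula on
the four sides, the number $N$ of zeros of $X_\theta$ on $\partial T$ satisfies
\[
\E[N]=|\theta(\partial T)|_1/\pi .
\]

Apply Bulinskaya's lemma to $(X,X')$ and to the four processes $(Y,Y')$. Almost
surely, $0$ is a regular value of $X_\theta$ and the curve $\{X_\theta=0\}$ is
transverse to the sides of $T$; it also avoids the four vertices almost surely.
So $Z=T\cap\{X_\theta=0\}$ is a disjoint union of finitely many loops and of $N/2$
arcs, whence $\chi(Z)=N/2$. In a triangulation of $T$ adapted to $Z$, the sets
$A_0(X_\theta,T)$ and $A_0(-X_\theta,T)$ are subcomplexes with union $T$ and
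intersection $Z$. Therefore
\[
\chi(A_0(X_\theta,T))+\chi(A_0(-X_\theta,T))=\chi(T)+\chi(Z)=1+\frac N2 .
\]
Since $X$ and $-X$ have the same law, taking expectations gives (\ref{zero}).
\hfill$\Box$

\section{Characterization of $\chi$-isotropic deformations}
\label{secchi}

We fix a field $X$ satisfying \textbf{(H)}.

\begin{defn}[\cite{F17}]
We call $\theta\in\mathcal{D}^2(\R^2)$ $\chi$-isotropic when
\begin{equation}
\label{chiiso}
\E[\chi(A_u(X_\theta,\rho(T)))]=\E[\chi(A_u(X_\theta,T))]
\end{equation}
for all levels $u\in\R$, all rectangles $T$ and all $\rho\in SO(2)$.
\end{defn}

\begin{thm}
\label{main}
Let $X$ satisfy \textbf{(H)} and let $\theta\in\mathcal{D}^2(\R^2)$. The
following statements are equivalent:
\begin{itemize}
\item[(i)] $\theta$ is a spiral deformation;
\item[(ii)] $X_\theta$ is isotropic;
\item[(iii)] $\theta$ is $\chi$-isotropic;
\item[(iv)] (\ref{chiiso}) holds at level $u=0$, for all rectangles $T$ and all
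$\rho\in SO(2)$.
\end{itemize}
\end{thm}

The proof rests on a lemma that compares two arbitrary deformations.

\begin{lem}
\label{lemrigid}
Let $\theta,\eta\in\mathcal{D}^2(\R^2)$ be such that
$\E[\chi(A_0(X_\eta,T))]=\E[\chi(A_0(X_\theta,T))]$ for every rectangle $T$. Then
\[
\forall x,y\in\R^2,\qquad\|\eta(x)-\eta(y)\|=\|\theta(x)-\theta(y)\|.
\]
\end{lem}
{\bf Proof.}
Fix a point $x$ and a unit vector $v$, and let $T_h=T(x,v,h,h^2)$. As $h\to0$, by
continuity of $J_\theta$, the image by $\theta$ of each long side of $T_h$ has
length $h\|J_\theta(x)v\|+o(h)$, and the image of each short side has length
$O(h^2)$. Hence (\ref{zero}) gives
\[
\E[\chi(A_0(X_\theta,T_h))]=\frac12+\frac{h}{2\pi}\,\|J_\theta(x)v\|+o(h).
\]
The same expansion holds for $\eta$. Thus $\|J_\eta(x)v\|=\|J_\theta(x)v\|$ for
every $x$ and every unit vector $v$, and by homogeneity for every $v\in\R^2$.

Now let $x,y\in\R^2$ and consider the $\mathcal{C}^1$ path
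$\gamma(t)=\theta^{-1}\big((1-t)\theta(x)+t\theta(y)\big)$, which joins $x$ to $y$.
Since $J_\theta(\gamma(t))\gamma'(t)=\theta(y)-\theta(x)$, we have
\[
\|\eta(y)-\eta(x)\|\le\int_0^1\|J_\eta(\gamma)\gamma'\|\,dt
=\int_0^1\|J_\theta(\gamma)\gamma'\|\,dt=\|\theta(y)-\theta(x)\|.
\]
Exchanging $\theta$ and $\eta$ gives the reverse inequality.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
A rotation $\rho$ maps $A_u(X_{\theta\circ\rho},T)$ homeomorphically onto
$A_u(X_\theta,\rho(T))$, so (\ref{chiiso}) can be written
\begin{equation}
\label{chiiso2}
\E[\chi(A_u(X_{\theta\circ\rho},T))]=\E[\chi(A_u(X_\theta,T))].
\end{equation}
Statement (i) implies (ii) by (\ref{commute}), as seen in Corollary
\ref{corlaw}. Under (ii), the fields $X_{\theta\circ\rho}$ and $X_\theta$ have the
same law, which gives (\ref{chiiso2}) and thus (iii). Statement (iv) is a special
case of (iii). Finally, under (iv), Lemma \ref{lemrigid} applies to
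$\eta=\theta\circ\rho$ for every $\rho\in SO(2)$. Its conclusion is (\ref{dist}),
so $\theta$ is spiral by Lemma \ref{lemspiral}.
\hfill$\Box$

\medskip
Statement (i) does not involve $X$. Consequently, for
$\theta\in\mathcal{D}^2(\R^2)$, if one of (ii), (iii), (iv) holds for one field
satisfying \textbf{(H)}, then all of them hold for every such field. This is the
content of Corollary 4.7 in \cite{F17}.

\begin{rem}[One rotation suffices]
In (iv), it is enough to test a single rotation $\rho_\alpha$ with $\alpha/\pi$
irrational. Indeed, Lemma \ref{lemrigid} gives the identity in (\ref{dist}) for
$\rho_\alpha$. It extends to the powers of $\rho_\alpha$ by iteration, and to
$SO(2)$ by density.
\end{rem}

\begin{rem}[Identification of $\theta$]
The conclusion of Lemma \ref{lemrigid} means that $\eta\circ\theta^{-1}\in O(2)$.
Under \textbf{(H)}, the mean Euler characteristics at level zero over all
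rectangles therefore determine $\theta\in\mathcal{D}^2(\R^2)$ up to left
composition with an orthogonal map. Rectangles parallel to the axes would not be
enough: the two shears $(s,t)\mapsto(s\pm t,t)$ send each of them to
parallelograms with the same perimeter and the same area, but they send $(1,1)$ to
vectors of different norms. This is the two-fold ambiguity met in
\cite[Section 5.1]{F17}.
\end{rem}

\end{document}
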